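\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\mathfrak{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the detection boundary of spiked random tensors\\ of arbitrary rank and shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of a tensor that is rotated in each mode by an unknown
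unitary or orthogonal matrix and observed in Gaussian noise. Nothing is assumed
about its rank, its norm or its dimensions. One explicit formula, a maximum over
the unfoldings of the tensor, gives the detection boundary, the Kullback--Leibler
divergence and the energy recovered by the Bayes estimator, up to multiplication
of the tensor by constants that depend only on its order. We characterize the
sequences of tensors for which the transition is abrupt; they include all cubical
tensors of fixed order at least five and growing dimension. In order at most three,
a single test that does not know the tensor reaches the boundary up to a constant
factor. For cubical tensors of any higher order, every such test loses a power of
the dimension. A version of the formula is proved for real symmetric tensors.
\end{abstract}

\section{Introduction}

Suppose that a large matrix is either Gaussian noise, or noise plus a matrix
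$\X_0$ of fixed rank with unknown singular vectors. The largest singular value of
the spike $\X_0$ decides whether the two cases can be told apart with vanishing
error \cite{BGN,CL}. Below the critical value, some tests still do better than a
random guess \cite{OMH}.

A tensor of order $d\geq3$ has no singular value decomposition, and it is not
clear which of its parameters should play this part. The rank one model of
\cite{RM} is well understood: bounds on its threshold were given in
\cite{MRZ,PWB}, and the exact value was found for several priors in
\cite{Les,Chen,JLM}. Sums of $o(n^{(d-2)/4})$ independent spikes in dimension $n$
are treated in \cite{CHL}. For a fixed rank and a general interaction between the
factors, the limiting free energy is computed in \cite{CMX}.

Chevreuil and Loubaton \cite{CL} considered a deterministic $\X_0$ of fixed rank.
They rotate each mode by a Haar matrix, express the second moment of the
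likelihood ratio through an overlap $\eta$, and bound the rate function of $\eta$
in terms of $\|\X_0\|_F$. This gives a sufficient condition of non-detectability.
They leave two questions: to improve their bound on the deviations of $\eta$, and
to find when detection is possible. Answering a question of \cite{APV}, Zheng and
Wang \cite{ZW} recently showed that the second moment under a least favourable
prior locates any Gaussian mean detection boundary within a factor two. This
reduces the second question to the first. It does not evaluate the second moment,
and the large deviation principle used in \cite{CL} requires a fixed rank.

We answer both questions for every tensor of every size
$n_1\times\dots\times n_d$, non-asymptotically, up to constants that depend only
on $d$. For a set $B$ of modes, let $N_B=\prod_{k\in B}n_k$. A partition $\cP$ of
$\{1,\dots,d\}$ unfolds $\X_0$ into a tensor with one mode of dimension $N_B$ for
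each block $B$. For noise of unit variance, put
\begin{equation}\label{eq:F}
F(\X_0)=\max_{\cP}\ \max_{0\leq Q_B\leq I}
\Big\{\Big\langle\Big(\bigotimes_{B\in\cP}Q_B\Big)\X_0,\X_0\Big\rangle
-\sum_{B\in\cP}N_B\|Q_B\|_F^2\Big\},
\end{equation}
where $Q_B$ is a self-adjoint $N_B\times N_B$ matrix. Our main result,
Theorem~\ref{thm:main}, shows that the smallest sum $R(\X_0)$ of the two error
probabilities satisfies
\[
\tfrac12e^{-F(C\X_0)}\leq R(\X_0)\leq e^{-F(c\X_0)},
\]
with $c,C>0$ depending only on $d$. The partition into singletons gives a formula
of the mean-field type met in \cite{CL,CMX}, and the partition with one block
corresponds to the energy detector. These two together can miss the boundary by a
power of the dimension (Remark~\ref{rem:ex}).

We then find exactly when the risk jumps from $1$ to $0$
(Theorem~\ref{thm:sharp}). We show that one test is optimal up to a constant for
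all spikes and shapes if and only if $d\leq3$ (Theorem~\ref{thm:adapt}), and we
treat real symmetric tensors (Theorem~\ref{thm:sym}). We do not compute the exact
constant in the threshold, and computational cost is not considered.

The central step is a two-sided bound on the moments of $\eta$. Its form comes
from Lata{\l}a's theorem on Gaussian chaoses \cite{Lat} and from its extension in
\cite{AL}. Our upper bound adapts the Gaussian smoothing by which Aden-Ali
\cite{AA} reproved Lata{\l}a's theorem. Two features are specific to our problem:
a constraint on operator norms is carried through the induction, and each
resulting term is attained by enlarging the group of rotations.

\section{Model, notation, and background}

Let $\K$ be $\mathbb R$ or $\mathbb C$, let $d\geq1$ and $N=n_1\cdots n_d$. We
regard $\K^{n_1}\otimes\dots\otimes\K^{n_d}$ as a real Euclidean space with scalar
product $\re\langle\cdot,\cdot\rangle$, and $\Z$ is a standard Gaussian vector of
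this space. Let $\Theta=\Theta_1\otimes\dots\otimes\Theta_d$, with independent
Haar orthogonal or unitary matrices $\Theta_k$, and let $\X=\Theta\X_0$. The
hypotheses are
\[
\mathcal H_0:\ \Y=\Z,\qquad\mathcal H_1:\ \Y=\X+\Z.
\]
The tensor is \emph{cubical} if every $n_k$ equals $n$. The model of \cite{CL} is
the complex cubical one, with the data divided by $\sqrt{2n}$.

We write $\|\cdot\|$ for the operator norm, $|W|=(W^*W)^{1/2}$, and $\|\cdot\|_p$
for the $L^p$ norm of a random variable. The constants $c,C>0$ depend only on $d$
and may change from line to line.

Let $\Lambda$ be the likelihood ratio and $\E_i$ the expectation under
$\mathcal H_i$. The optimal risk is $R(\X_0)=\E_0\min(1,\Lambda)$. Since $\Lambda$
is invariant under the rotations, this is also the minimax risk against an unknown
deterministic rotation of $\X_0$. The R\'enyi divergence
$D_\alpha(\X_0)=(\alpha-1)^{-1}\log\E_0\Lambda^\alpha$ is nondecreasing in
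$\alpha>0$, and its limit $D_1$ is the Kullback--Leibler divergence. The
inequalities of Le Cam and Pinsker read
\begin{equation}\label{eq:lecam}
\tfrac12e^{-D_{1/2}}\leq R\leq e^{-D_{1/2}/2},\qquad 1-R\leq\sqrt{D_1/2}.
\end{equation}
As in \cite{CL}, a Gaussian integration gives
\begin{equation}\label{eq:second}
e^{D_2}=\E_0\Lambda^2=\E e^\eta,\qquad\eta=\re\langle\Theta\X_0,\X_0\rangle.
\end{equation}

We shall compare divergences of different orders. The case $\alpha=1/2$, $q=2$ of
the next lemma is contained in \cite[Theorem 2]{ZW}, whose authors also connect it
with the logarithmic Sobolev inequality. We need orders close to $1$ as well, and
give a proof by Gross's differentiation argument \cite{Gross}.

\begin{lem}\label{lem:renyi}
If $0<\alpha\leq q$, then $D_q(\sqrt{\alpha/q}\,\X_0)\leq D_\alpha(\X_0)$. This
holds when $\Theta$ is Haar distributed on any compact group of linear isometries.
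\end{lem}

\begin{proof}
Let $\Lambda$ and $D=D_\alpha$ refer to the spike $\sqrt t\,\X_0$. The functions
$\Lambda$ and $1/\Lambda$ and their derivatives grow at most exponentially, so we
may differentiate under the expectation. Put
$J=\E_0[\Lambda^\alpha|\nabla\log\Lambda|^2]/\E_0\Lambda^\alpha$. The identity
$2t\,\partial_t\Lambda=y\cdot\nabla\Lambda-\Delta\Lambda$ and an integration by
parts give $t\,\partial_tD=\alpha J/2$. For $\alpha\neq1$ and
$g=\Lambda^{\alpha-1}$,
\[
\partial_\alpha D=\frac{\E_1[g\log g]-\E_1g\,\log\E_1g}{(\alpha-1)^2\,\E_1g}.
\]
Both $g$ and $|\nabla g|$ are invariant, so $\E_1$ may be computed under the
standard Gaussian law centred at $\sqrt t\,\X_0$. The logarithmic Sobolev
inequality bounds the numerator by $\frac12\E_1[|\nabla g|^2/g]$. Hence
$\partial_\alpha D\leq J/2$. Since $D$ is continuous at $\alpha=1$, it is
nonincreasing in $\alpha$ along every curve on which $\alpha t$ is constant.
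\end{proof}

A \emph{Ginibre matrix} $G$ of size $m$ has i.i.d.\ centred Gaussian entries of
variance $1/m$, circular if $\K=\mathbb C$. We have $\E\|G\|^2\leq C_0$ for an
absolute constant $C_0$ \cite{Ver}. The unitary factor $G|G|^{-1}$ is Haar
distributed and independent of $|G|$, and
\begin{equation}\label{eq:kappa}
\E|G|=\kappa I,\qquad\kappa\geq1/\sqrt3.
\end{equation}
The bound on $\kappa$ follows by H\"older's inequality from $\E\tr|G|^2=m$ and
$\E\tr|G|^4\leq3m$.

\section{The overlap. Two-sided bounds on its moments}

For $p\geq1$ let
\[
\cK_m(p)=\{W\in\K^{m\times m}:\ \|W\|\leq1,\ m\|W\|_F^2\leq p\},
\]
and define
\begin{equation}\label{eq:Mp}
M_p(\X_0)=\max_{\cP}\ \max_{Q_B\in\cK_{N_B}(p),\ Q_B\geq0}
\langle Q\X_0,\X_0\rangle,\qquad Q=\bigotimes_{B\in\cP}Q_B.
\end{equation}

\begin{thm}\label{thm:moments}
For every tensor $\X_0$ and every even integer $p\geq2$,
\[
c\,M_p(\X_0)\leq\|\eta\|_p\leq C\,M_p(\X_0).
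\]
\end{thm}

We first dispose of $p=2$. Put $\sigma=\sigma(\X_0)=\|\X_0\|_F^2/\sqrt N$. The
entries of $\sqrt N\,\Theta$ are orthonormal in $L^2$. Using invariance under
phases in the complex case, we get, for any deterministic tensors $\T,\T'$,
\begin{equation}\label{eq:var}
\tfrac12\sigma(\T)\sigma(\T')\leq\E\big(\re\langle\Theta\T,\T'\rangle\big)^2
\leq\sigma(\T)\sigma(\T').
\end{equation}
If $\cP$ has $j$ blocks and $N_B\|Q_B\|_F^2\leq s$ for each of them, then
\begin{equation}\label{eq:crude}
\langle Q\X_0,\X_0\rangle\leq\|Q\|_F\|\X_0\|_F^2\leq\sigma s^{j/2}.
\end{equation}
One block, with $Q$ equal to $N^{-1/2}$ times the projector on $\X_0$, shows that
$M_1\geq\sigma$. Thus $M_2$ and $\|\eta\|_2$ are both of order $\sigma$.

For $p\geq4$ we compare Haar and Ginibre matrices, a classical device \cite{MP}.

\begin{lem}\label{lem:compare}
Let $G=(G_1,\dots,G_j)$ be independent Ginibre matrices and $U=(U_1,\dots,U_j)$
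independent Haar matrices, of sizes $m_1,\dots,m_j$. Let $f$ be a real-valued form
which is $\mathbb R$-linear in each of its $j$ arguments. Let $p\geq4$ and
$W=(W_1,\dots,W_j)$ with $W_i\in\cK_{m_i}(p)$.
\begin{itemize}
\item[(a)] For every measurable $h$, $\|h(W+G)\|_2\leq e^{2j}\|h(G)\|_p$.
\item[(b)] For $b>0$ and $q\geq1$,
$\|f(G)\one_{\max_i\|G_i\|\leq b}\|_q\leq b^j\|f(U)\|_q$.
\item[(c)] $|f(W)|\leq C_1^j\|f(U)\|_p$, where $C_1$ is an absolute constant.
\item[(d)] If $j=1$, then $\|f(U)\|_p\leq\sqrt3\max_{V\in\cK_{m_1}(p)}f(V)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) In standardized real coordinates, the shift $W$ has squared length
$s\leq2jp$. The density $\ell$ of $W+G$ with respect to the law of $G$ satisfies
$\|\ell\|_{p/(p-2)}=e^{s/(p-2)}\leq e^{4j}$. Apply H\"older's inequality to
$\E[h(G)^2\ell(G)]$.

(b) We may replace $G_i$ by $U_iG_i$, with $U$ independent of $G$. If
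$\|G_i\|\leq b$, then $G_i/b$ is a convex combination of orthogonal or unitary
matrices. Conditionally on $G$, use multilinearity, the triangle inequality and
the right invariance of Haar measure.

(c) Let $b=\sqrt{2C_0}$. The event $\Omega=\{\max_i\|G_i\|\leq b\}$ has
probability at least $2^{-j}$. Conditionally on $\Omega$, the $G_i$ are independent
and centred, so $\PP(\Omega)f(W)=\E[f(W+G)\one_\Omega]$. The modulus of this
expectation is at most $\E h(W+G)$, where
$h(V)=|f(V)|\one_{\max_i\|V_i\|\leq b+1}$. Apply (a), then (b).

(d) Write $m=m_1$ and $f(V)=\re\tr(A^*V)$. The support function of the
intersection of two balls is the infimal convolution of their support functions.
So $A=A_1+A_2$ with
\[
\max_{\cK_m(p)}f=\tr|A_1|+\sqrt{p/m}\,\|A_2\|_F.
\]
We have $|\tr(A_1^*U)|\leq\tr|A_1|$. By \eqref{eq:kappa} and Jensen's inequality,
$\|\re\tr(A_2^*U)\|_p\leq\sqrt3\,\|\re\tr(A_2^*G)\|_p\leq\sqrt{3p/m}\,\|A_2\|_F$.
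\end{proof}

\paragraph*{The lower bound.}
Let $\Theta$ be Haar distributed on a compact group of linear isometries. On the
$p$-th real tensor power, $\Pi=\E\Theta^{\otimes p}$ is the orthogonal projector
on the invariant vectors. For every integer $p\geq0$, therefore,
\begin{equation}\label{eq:proj}
\E\eta^p=\|\Pi\X_0^{\otimes p}\|_F^2.
\end{equation}
A larger group has fewer invariant vectors, hence smaller moments.

Given $\cP$, enlarge the group by letting the whole orthogonal or unitary group of
size $N_B$ act on each block $B$. Lemma~\ref{lem:compare}(c), applied to
$f(W)=\re\langle(\bigotimes_BW_B)\X_0,\X_0\rangle$, then gives
$\|\eta\|_p\geq\|f(U)\|_p\geq c\langle Q\X_0,\X_0\rangle$ for every $Q$ in
\eqref{eq:Mp}.

\paragraph*{The upper bound.}
The induction requires arbitrary coefficients.

\begin{prop}\label{prop:upper}
For every $\mathbb R$-linear map $a:\K^{N\times N}\to\mathbb R$ and every
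$p\geq4$,
\[
\|a(\Theta_1\otimes\dots\otimes\Theta_d)\|_p\leq C\,M(a),\qquad
M(a)=\max_{\cP}\max_{W_B\in\cK_{N_B}(p)}\Big|a\Big(\bigotimes_{B\in\cP}W_B\Big)\Big|.
\]
\end{prop}

\begin{proof}
The case $d=1$ is Lemma~\ref{lem:compare}(d). Let $d\geq2$, and apply the result
for $d-1$ conditionally on $\Theta_d$. It remains to show, for each partition
$\cP'$ of $\{1,\dots,d-1\}$, that
\begin{equation}\label{eq:goal}
\Big\|\max_W|f(W,\Theta_d)|\Big\|_p\leq C\,M(a),\qquad
f(W,\Theta_d)=a\Big(\bigotimes_{B\in\cP'}W_B\otimes\Theta_d\Big),
\end{equation}
where $W$ ranges over $\prod_{B\in\cP'}\cK_{N_B}(p)$.

Let $G=(G_B)_{B\in\cP'}$ be independent Ginibre matrices of sizes $N_B$. For any
family $V$ of matrices of these sizes, put $\nu(V)=\|f(V,\Theta_d)\|_p$ and
$h(V,\Theta_d)=|f(V,\Theta_d)|/\nu(V)$. If $\nu(V)=0$, then $f(V,\cdot)$ vanishes
on the whole group and we set $h=0$. By multilinearity,
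$f(W,\Theta_d)=\E_Gf(W+G,\Theta_d)$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:compare}(a) give
\[
|f(W,\Theta_d)|\leq e^{2d}\,\|\nu(W+G)\|_2\,\big(\E_Gh(G,\Theta_d)^p\big)^{1/p}.
\]
The last factor does not depend on $W$, and its $L^p$ norm is at most $1$ by
Fubini's theorem. So it suffices to bound $\|\nu(W+G)\|_2$ for each fixed $W$.

Expand $\bigotimes_B(W_B+G_B)$ and use Lemma~\ref{lem:compare}(d). This gives
$\nu(W+G)\leq\sqrt3\sum_{\cI\subset\cP'}\xi_\cI$, where
\[
\xi_\cI=\max_{S\in\cK_{n_d}(p)}
a\Big(\bigotimes_{B\in\cP'\setminus\cI}W_B\otimes G_\cI\otimes S\Big)\geq0,
\qquad G_\cI=\bigotimes_{B\in\cI}G_B.
\]
Fix $\cI$ with $\|\xi_\cI\|_2>0$. Let $S(G)$ be a measurable maximizer, and put
$\phi=\xi_\cI/\|\xi_\cI\|_2$. Then
\[
\|\xi_\cI\|_2=\E[\phi\,\xi_\cI]
=a\Big(\bigotimes_{B\in\cP'\setminus\cI}W_B\otimes W'\Big),\qquad
W'=\E[\phi\,G_\cI\otimes S(G)].
\]
The matrix $W'$ acts on the block $B'=\{d\}\cup\bigcup_{B\in\cI}B$. Since
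$\|S(G)\|\leq1$, we have $\|W'\|\leq\E[\phi\|G_\cI\|]\leq C_0^{|\cI|/2}$. The
entries of $\sqrt{N_{B'}/n_d}\,G_\cI$ are orthonormal in $L^2$. Bessel's
inequality, applied to each entry of $\phi S(G)$, gives
\[
\frac{N_{B'}}{n_d}\,\|W'\|_F^2\leq\E\big[\phi^2\|S(G)\|_F^2\big]\leq\frac p{n_d}.
\]
Thus $W'\in C\,\cK_{N_{B'}}(p)$. As $(\cP'\setminus\cI)\cup\{B'\}$ is a partition
of $\{1,\dots,d\}$, we obtain $\|\xi_\cI\|_2\leq C\,M(a)$, and \eqref{eq:goal}
follows.
\end{proof}

Now take $a(W)=\re\langle W\X_0,\X_0\rangle$. The polar decomposition and the
Cauchy--Schwarz inequality give
\[
|\langle W\X_0,\X_0\rangle|^2\leq
\langle|W|\X_0,\X_0\rangle\,\langle|W^*|\X_0,\X_0\rangle.
\]
The maps $W\mapsto|W|$ and $W\mapsto|W^*|$ respect tensor products and preserve
$\cK_m(p)$. Hence $M(a)\leq M_p(\X_0)$, and Theorem~\ref{thm:moments} is proved.

\begin{rem}
The law of $\eta$ is symmetric, and $M_p\leq M_{sp}\leq s^{d/2}M_p$ for $s\geq1$.
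For even $p$, the Markov and Paley--Zygmund inequalities thus give
\[
\PP(\eta>CM_p)\leq e^{-p},\qquad\PP(\eta\geq cM_p)\geq e^{-Cp}.
\]
These bounds take the place of the rate function of \cite{CL}, at every scale and
for every rank.
\end{rem}

\section{The detection boundary}

Along with the function $F$ of \eqref{eq:F}, we use the parameter
\begin{equation}\label{eq:tau}
\tau(\X_0)=\max_{p\geq1}\frac{M_p(\X_0)}p.
\end{equation}
Here $p$ is real; the maximum exists because $M_p$ is continuous and bounded in
$p$. We have $\tau\geq\sigma$, and $\sqrt\tau$ is a norm invariant under the
rotations.

\begin{thm}\label{thm:main}
For all dimensions $n_1,\dots,n_d$ and every tensor $\X_0$, each of
\[
D_{1/2}(\X_0),\qquad D_1(\X_0),\qquad\log\E_0\Lambda^2,\qquad
\E_1\big\|\E_1[\X\mid\Y]\big\|_F^2
\]
lies between $F(c\X_0)$ and $F(C\X_0)$. Moreover,
\begin{gather}
\tfrac12e^{-F(C\X_0)}\leq R(\X_0)\leq e^{-F(c\X_0)},\label{eq:riskF}\\
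1-C\sqrt{\tau(\X_0)}\leq R(\X_0)\leq e^{d-c\,\tau(\X_0)}.\label{eq:risktau}
\end{gather}
\end{thm}

The detection boundary is therefore located where $\tau$ is of order one. For the
proof, write $F_t=F(\sqrt t\,\X_0)$. This function of $t$ is convex, nonnegative
and zero at $0$, so $F_t/t$ is nondecreasing. A constant factor in front of $F$
can therefore be moved inside. Taking one block in \eqref{eq:F}, with $Q$ a
multiple of the projector on $\X_0$, we also get
\begin{equation}\label{eq:Fenergy}
F(\X_0)\geq\max_{0\leq q\leq1}\big(q\|\X_0\|_F^2-Nq^2\big)\geq\min(1,\sigma^2/4).
\end{equation}
We start with $\E_0\Lambda^2=\E\cosh\eta$.

\paragraph*{The upper bound on the second moment.}
By definition, $tM_p\leq F_t+dp$. If $t$ is a large enough constant,
Theorem~\ref{thm:moments} gives $\|\eta\|_p\leq(F_t+p)/(4e)$ for all even $p\geq2$.
Since $x^p/p!\leq e^x$ for $x\geq0$,
\[
\E\cosh2\eta\leq1+\sum_{p=2,4,\dots}(2e)^{-p}e^{F_t+p}=1+\tfrac13e^{F_t}.
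\]
If $F_t\geq1$, this is at most $e^{F_t}$. If $F_t<1$, it is at most $2$. In that
case we use $\cosh x\leq1+\frac12x^2\cosh x$ and $\cosh^2x\leq\cosh2x$ to get
\[
\E\cosh\eta\leq1+\|\eta\|_4^2\leq1+C\sigma^2\leq1+t^2\sigma^2/4\leq1+F_t.
\]
Here we used Theorem~\ref{thm:moments}, \eqref{eq:crude} and \eqref{eq:Fenergy},
with $t$ large enough. In both cases $D_2\leq F_t$.

\paragraph*{The lower bound on the second moment.}
Now let $t$ be a small constant. At an optimal $Q$, write $F_t=v-\gamma$, with
$v=t\langle Q\X_0,\X_0\rangle$ and $\gamma=\sum_BN_B\|Q_B\|_F^2\leq v$.

If $v\geq1$, choose an even $p\in[v,2v]$. Then $Q$ is admissible in \eqref{eq:Mp},
so $\|\eta\|_p\geq cv/t\geq ep$. Hence
$\E\cosh\eta\geq\E\eta^p/p!\geq e^p\geq e^{F_t}$.

If $v<1$, then \eqref{eq:crude} gives $v\leq t\sigma\sqrt\gamma$, so that
$F_t\leq\min(1,t^2\sigma^2/4)$. By \eqref{eq:var},
$\E\cosh\eta\geq1+\sigma^2/4\geq1+2F_t\geq e^{F_t}$.

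\paragraph*{The other quantities.}
Lemma~\ref{lem:renyi} gives
\[
D_2(\X_0/2)\leq D_{1/2}(\X_0)\leq D_1(\X_0)\leq D_2(\X_0),
\]
which settles the divergences. Then \eqref{eq:riskF} follows from
\eqref{eq:lecam}.

The function $m(s)=\E\|\E[\X\mid\sqrt s\,\X+\Z]\|_F^2$ is nondecreasing, and the
I-MMSE identity \cite{GSV} reads $D_1(\sqrt t\,\X_0)=\frac12\int_0^tm(s)\,ds$.
Hence $2D_1(\X_0)\leq m(1)\leq2D_1(\sqrt2\,\X_0)$, which settles the Bayes
estimator.

Finally, $F\geq\max(0,M_p-dp)$ for all $p\geq1$, so $F\geq\tau-d$. Any $Q$ in
\eqref{eq:F} with penalty $\gamma$ satisfies
$\langle Q\X_0,\X_0\rangle\leq\tau(1+\gamma)$, so $F\leq\tau$ when $\tau\leq1$.
These two facts, \eqref{eq:riskF} and Pinsker's inequality give
\eqref{eq:risktau}. The proof of Theorem~\ref{thm:main} is complete.

\medskip
To locate the boundary, it is enough to merge a single group of modes.

\begin{prop}
The maximum in \eqref{eq:tau} is attained by a partition with at most one block
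that is not a singleton.
\end{prop}

\begin{proof}
Suppose that an optimal $(p,\cP,Q)$ has two such blocks, with $N_B\leq N_{B'}$. If
$p<N_B$, multiply $Q_B$ and $Q_{B'}$ by $\sqrt{N_B/p}$ and replace $p$ by $N_B$.
The ratio is unchanged. The two new matrices have Frobenius norm at most $1$, so
they remain admissible. We may thus assume $p\geq N_B$.

Let $k$ be a mode of largest dimension in $B$. For the other modes $l\in B$ we
have $n_l^2\leq N_B\leq p$, so $I\in\cK_{n_l}(p)$. Write $Q_B=\int_0^1P_u\,du$,
where $P_u$ is the spectral projector on $(u,1]$. Let $P_u'$ be the smallest
projector of $\K^{n_k}$ such that $P_u\leq P_u'\otimes I$. These projectors are
nested, and $\tr P_u'\leq(N_B/n_k)\tr P_u$. The matrix $Q_k=\int_0^1P_u'\,du$
satisfies $0\leq Q_k\leq I$, $Q_B\leq Q_k\otimes I$ and
\[
n_k\|Q_k\|_F^2=n_k\int_0^12u\tr P_u'\,du\leq N_B\|Q_B\|_F^2\leq p.
\]
So $B$ can be split into singletons without loss. Repeat the operation.
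\end{proof}

\begin{rem}\label{rem:ex}
Consider cubical tensors with $d\geq2$. With two or more blocks in \eqref{eq:Mp},
we have $\|Q\|\leq p/n$. With one block, the best ratio in \eqref{eq:tau} is
$\sigma$. The choice $Q=I$, $p=n^2$, with singleton blocks, is always admissible.
Hence
\begin{equation}\label{eq:range}
n^{-2}\|\X_0\|_F^2\leq\tau(\X_0)\leq n^{-1}\|\X_0\|_F^2.
\end{equation}
The criterion of \cite{CL} corresponds, up to a constant, to the right-hand side.

(i) Let $\X_0=\sum_{i=1}^n\lambda_ie_i^{\otimes d}$. With two or more blocks, the
Cauchy--Schwarz inequality on two of them gives
$\langle Q\X_0,\X_0\rangle\leq\max_i|\lambda_i|^2p/n$. Rank one projectors attain
this value at $p=n$. Thus
\[
\tau=\max\Big(n^{-1}\max_i|\lambda_i|^2,\ n^{-d/2}\sum_i|\lambda_i|^2\Big),
\]
and both ends of \eqref{eq:range} occur when $d\geq4$.

(ii) Let $d\geq4$ and $\X_0=\lambda e_1^{\otimes(d-2)}\otimes\sum_ie_i\otimes e_i$.
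The partition into singletons gives a ratio at most $n^{-2}\|\X_0\|_F^2$, by the
Cauchy--Schwarz inequality on the last two modes. So does the partition with one
block. Now merge the last two modes and take $p=n$. Use $n^{-1/2}$ times the
projector on $\sum_ie_i\otimes e_i$ for this block, and $e_1e_1^*$ for the other
modes. This gives $\tau\geq n^{-3/2}\|\X_0\|_F^2$. The intermediate unfoldings
cannot be omitted.
\end{rem}

\section{Sharpness of the transition}

Below its threshold, a rank one tensor of order $d\geq3$ defeats every test,
whereas a matrix does not. This contrast is emphasized in \cite{CL}. For general
tensors it is governed by the ratio $\sigma/\tau$, which does not depend on the
amplitude.

Consider a sequence of nonzero tensors $\X_0$ of fixed order and arbitrary
dimensions; we omit its index. By continuity and \eqref{eq:risktau}, each of them
can be scaled so that $R(\X_0)=1/2$, and then $c\leq\tau(\X_0)\leq C$.

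\begin{thm}\label{thm:sharp}
With this normalization, the following are equivalent:
\begin{itemize}
\item[(i)] $R(\lambda\X_0)\to1$ for every $0<\lambda<1$, and $R(\lambda\X_0)\to0$
for every $\lambda>1$;
\item[(ii)] $\sigma(\X_0)/\tau(\X_0)\to0$.
\end{itemize}
Both hold for every sequence of cubical tensors of order $d\geq5$ with
$n\to\infty$. Neither holds for matrices.
\end{thm}

The proof rests on the next lemma, in which the spike is not normalized.

\begin{lem}\label{lem:jump}
If $\sigma(\X_0)\to0$ and $\liminf R(\X_0)>0$, then $R(\lambda\X_0)\to1$ for every
$0<\lambda<1$.
\end{lem}

\begin{proof}
Let $\Lambda_s$ be the likelihood ratio for the spike $s\X_0$. Fix
$\lambda<\lambda'<\sqrt\alpha<1$. Since $\E_0\Lambda_1^\alpha\geq R(\X_0)$, the
divergence $D_\alpha(\X_0)$ is bounded. By Lemma~\ref{lem:renyi},
$\E_0\Lambda_{\lambda'}^q$ is bounded for $q=\alpha/\lambda'^2>1$. The H\"older and
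Markov inequalities give
$\E_0[\Lambda_{\lambda'}\one_{\Lambda_\lambda>x}]=O(x^{1/q-1})$, uniformly along
the sequence. By invariance, $\Lambda_\lambda(\lambda'\X_0+\Z)$ is therefore tight.

By \eqref{eq:var}, $\eta\to0$ in probability. So there is a sequence $L\to\infty$
such that $\E[e^{\lambda^2\eta}\one_{\eta\leq L}]\to1$. Split
\[
V=\Lambda_\lambda(\lambda\X_0+\Z)
=\E_\Theta\exp\big(\lambda^2\eta+\lambda\re\langle\X,\Z\rangle
-\tfrac12\lambda^2\|\X_0\|_F^2\big)
\]
as $V_1+V_2$, according to whether $\eta\leq L$ or $\eta>L$. Then $\E V_1\to1$,
while
\[
V_2\leq e^{-\lambda(\lambda'-\lambda)L}\Lambda_\lambda(\lambda'\X_0+\Z)\to0
\quad\text{in probability.}
\]
The variable $V$ has the law of the likelihood ratio under the alternative, so
$\E V^{-1}=1$. For each $\epsilon>0$,
\[
\E\big[(V+V^{-1}-2)\one_{V_2\leq\epsilon}\big]
\leq\E V_1+\epsilon+1-2\PP(V_2\leq\epsilon)\to\epsilon.
\]
The function $x+x^{-1}-2$ is nonnegative and vanishes only at $1$. Hence $V\to1$ in
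probability, and $R(\lambda\X_0)=\E\min(1,V^{-1})\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Under the normalization, (ii) means that $\sigma\to0$. In that case
Lemma~\ref{lem:jump} gives the first half of (i). If $R(\lambda\X_0)$ stayed away
from $0$ along a subsequence for some $\lambda>1$, the lemma applied to
$\lambda\X_0$ would give $R(\X_0)\to1$ along it, a contradiction.

Conversely, (i) and \eqref{eq:riskF} give $F(c\X_0/2)\to0$, and then
\eqref{eq:Fenergy} gives $\sigma\to0$.

For cubical tensors, \eqref{eq:range} gives $\sigma/\tau\leq n^{2-d/2}$. For
matrices, \eqref{eq:crude} gives $\tau=\sigma$.
\end{proof}

\section{The case of an unknown spike}

The likelihood ratio test knows $\X_0$ up to rotation. Let $R^*(L)$ be the
smallest value, over all tests, of the false alarm probability plus the largest
probability of missing a deterministic spike $\X_0$ with $\tau(\X_0)\geq L$. The
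test may now depend only on $L$ and on the dimensions.

\begin{thm}\label{thm:adapt}
If $d\leq3$, then $R^*(L)\leq C/L$ for all $L>0$ and all dimensions. If $d\geq4$
and the tensors are cubical, then $R^*(n^{1/5})\to1$ as $n\to\infty$.
\end{thm}

For the first assertion we bound the second moment of every mixture from below, as
is done for sparse blocks in \cite{ZW}. We use \cite[Theorem 2]{ZW} in the
following form. \emph{Let $\mathcal A$ be a nonempty compact subset of a Euclidean
space. Suppose that $\E e^{x\cdot x'}\geq K$ whenever $x,x'$ are independent with a
common law on $\mathcal A$. Then, in standard Gaussian noise, some test of the mean
$0$ against the means in $2\mathcal A$ has both error probabilities at most
$K^{-1/2}$, uniformly over $2\mathcal A$.}

\paragraph*{Orders at most three.}
We may assume that $L$ is large. We shall cover $\{\tau\geq L\}$ by closed
classes. Each class has an even level $p$, there are at most $C^p$ classes of level
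$p$, and two tensors $\T,\T'$ in the same class of level $p$ satisfy
\begin{equation}\label{eq:class}
\|\re\langle\Theta\T,\T'\rangle\|_p\geq cLp.
\end{equation}
The only class of level $2$ is $\{\sigma\geq L/64\}$, for which \eqref{eq:class}
follows from \eqref{eq:var}. If $d\leq2$, then $\tau=\sigma$ and this class
suffices.

Let $d=3$ and let $p\geq4$ be even. Call a set of indices a lower set if it is
stable under decreasing a coordinate. A nonempty lower set is connected in the
cubic lattice and contains $(1,1,1)$. So there are at most $C^p$ lower sets with at
most $p$ elements. For each of them, take a $\frac14$-net, with at most $9^{2p}$
points, of the unit ball of the tensors supported on it. Each point $w$ of these
nets defines a class. It consists of the tensors $\T$ for which some
$A=A_1\otimes A_2\otimes A_3$, with $A_k$ square, satisfies
\[
A_k^*A_k\in\cK_{n_k}(p),\qquad\|A\T\|_F^2\geq\frac{Lp}4,\qquad
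\Big\|\frac{A\T}{\|A\T\|_F}-w\Big\|_F\leq\frac12.
\]

Let $\T,\T'$ belong to this class, with matrices $A,A'$. The two unit vectors are
at distance at most $1$, so $\re\langle A\T,A'\T'\rangle\geq Lp/8$. The matrices
$W_k=A_k'^*A_k$ are contractions, and
$\|W_k\|_F^2\leq\|A_kA_k^*\|_F\|A_k'A_k'^*\|_F\leq p/n_k$. So
Lemma~\ref{lem:compare}(c) gives \eqref{eq:class}.

To see that the classes cover $\{\tau\geq L\}$, let $\tau(\T)\geq L$ and
$\sigma(\T)<L/64$. By \eqref{eq:crude}, the maximum defining $\tau(\T)$ is attained
with three blocks. Increasing $p$ by a factor at most $4$, we find an even
$p\geq4$ and nonnegative $Q_k\in\cK_{n_k}(p)$ with $\langle Q\T,\T\rangle\geq Lp/4$.
The classes are invariant under the rotations, so we may assume that each $Q_k$ is
diagonal with nonincreasing entries. The indices at which the diagonal of $Q$
exceeds $p/\sqrt N$ form a lower set. Its cardinality is at most
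\[
N\|Q\|_F^2/p^2\leq p;
\]
this is where $d=3$ is used. Outside this set, $Q^{1/2}\T$ has squared norm at most
$p\,\sigma(\T)\leq\|Q^{1/2}\T\|_F^2/16$. Hence $\T$ lies in one of the classes,
with $A=Q^{1/2}$.

Make the classes disjoint, and let $\T,\T'$ be independent with a compactly
supported law $\mu$ on $\{\tau\geq L\}$. Averaging a likelihood ratio over the
rotations does not increase its second moment. By \eqref{eq:class} and the
Cauchy--Schwarz inequality,
\begin{align*}
\E e^{\re\langle\T,\T'\rangle}
&\geq\E\cosh\re\langle\Theta\T,\T'\rangle
\geq\sum_{\cC}\mu(\cC)^2(cL)^{p(\cC)}\\
&\geq\Big(\sum_{\cC}(cL)^{-p(\cC)}\Big)^{-1}
\geq\Big(\sum_{p\geq2}(C/L)^p\Big)^{-1}\geq cL^2,
\end{align*}
where $p(\cC)$ is the level of the class $\cC$.

Choose $b$ with $\PP(\|\Z\|_F>b)\leq1/L$. The quoted theorem gives a test with
errors at most $C/L$ on the compact set $\{\tau\geq4L,\ \|\cdot\|_F\leq2b\}$.
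Rejecting also when $\|\Y\|_F>b$ takes care of the spikes of norm larger than $2b$.
Thus $R^*(4L)\leq C/L$.

\paragraph*{Orders at least four.}
Let $r=\lceil n^{1-1/d}\rceil$ and $s=n^{d/2}/\log n$. Take the spike $\Theta\T$,
where $\T$ is independent of $\Theta$ and uniform on the sphere of radius $\sqrt s$
in $(\K^r)^{\otimes d}\subset(\K^n)^{\otimes d}$. Projectors of rank $r$, with
$p=nr$, show that $\tau\geq s/(nr)\geq n^{1/5}$ for large $n$.

Let $\Psi_k$ be the upper left $r\times r$ block of $\Theta_k$, and let
$u=\max_k\|\Psi_k\|\leq1$. A uniform unit vector $\omega$ of $\mathbb R^m$
satisfies $\E e^{v\cdot\omega}\leq e^{|v|^2/(2m)}$. Integrating over an independent
copy $\T'$ of $\T$, we bound the second moment for this prior:
\[
\E\exp\re\big\langle(\Psi_1\otimes\dots\otimes\Psi_d)\T,\T'\big\rangle
\leq\E\exp\frac{s^2u^{2d}}{2r^d}\leq\E\exp\frac{nu^{2d}}{\log^2n}.
\]
The same inequality for $\omega$, and a net of the unit sphere of $\K^r$, give
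$\PP(u>x)\leq e^{-cnx^2}$ for $x\geq x_0=C\sqrt{r/n}$. On $\{u\leq x_0\}$, the
exponent is $O(\log^{-2}n)$. On $\{u>x_0\}$, it is at most $nu^2/\log^2n$, so this
event contributes $o(1)$, because $nx_0^2\to\infty$. The second moment tends to
$1$, and so does $R^*(n^{1/5})$. Theorem~\ref{thm:adapt} is proved.

\section{The symmetric case}

Let $\X_0$ now be a real symmetric tensor of order $d$ in dimension $n\geq2$. The
spike is $\X=O^{\otimes d}\X_0$ for a single Haar orthogonal matrix $O$, and $\Z$
is a standard Gaussian vector of the space of symmetric tensors.

This space is isometric, as a representation of the orthogonal group, to
$\mathcal T_d\oplus\mathcal T_{d-2}\oplus\cdots$, where $\mathcal T_m$ consists of
the traceless symmetric tensors of order $m$. Each $\mathcal T_m$ is irreducible,
and has no nonzero invariant vector if $m\geq1$. Let $\T_m$ be the components of
$\X_0$. Put $F_{\mathrm s}(\X_0)=\sum_mF(\T_m)$, with $F(\T_0)=\T_0^2$ for the
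scalar component.

\begin{thm}\label{thm:sym}
In this model, the four quantities of Theorem~\ref{thm:main} lie between
$F_{\mathrm s}(c\X_0)$ and $F_{\mathrm s}(C\X_0)$, and \eqref{eq:riskF} holds with
$F_{\mathrm s}$ in place of $F$.
\end{thm}

\begin{proof}
As before, it suffices to treat $D_2$. The overlap is $\sum_m\zeta_m$, where
$\zeta_m=\langle O^{\otimes m}\T_m,\T_m\rangle$. Let $\eta_m$ be the overlap of
$\T_m$ under independent rotations of its modes.

By the argument of \eqref{eq:proj}, all joint moments of the $\zeta_m$ are
nonnegative, and the moments of $\zeta_m$ dominate those of $\eta_m$. Hence
$e^{D_2}\geq\E e^{\zeta_m}\geq\E e^{\eta_m}$ for each $m$. With
Theorem~\ref{thm:main}, this gives the lower bound.

For the upper bound, we claim that
\begin{equation}\label{eq:decouple}
\|\zeta_m\|_p\leq C\|\eta_m\|_p\qquad(m\geq1,\ p\geq1).
\end{equation}
A centred variable $\xi$ satisfies $\E e^\xi\leq2\E\cosh\xi-1\leq\E\cosh2\xi$. So
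\eqref{eq:decouple} gives $\E e^{t\zeta_m}\leq\E e^{Ct\eta_m}$ for $t>0$. H\"older's
inequality over $m$ and Theorem~\ref{thm:main} then conclude.

We prove \eqref{eq:decouple} by a truncated form of Gaussian decoupling \cite{Kw}.
Let $f(W_1,\dots,W_m)=\langle(\bigotimes_iW_i)\T_m,\T_m\rangle$. Take independent
Ginibre matrices $G_1,\dots,G_m$, and put $G=m^{-1/2}\sum_iG_i$ and
$H_i=G_i-m^{-1/2}G$. Then $G$ is a Ginibre matrix independent of $(H_i)$. We take
$O=G|G|^{-1}$. Let $b$ be a large constant.

The operator $\E[|G|^{\otimes m}\one_{\|G\|\leq b}]$ is self-adjoint and commutes
with the orthogonal group. Its compression to $\mathcal T_m$ is thus a scalar
$\kappa'$. For $z=(e_1+\mathrm ie_2)/\sqrt2$, the unit tensor $z^{\otimes m}$ lies
in the complexification of $\mathcal T_m$. By Jensen's inequality and
\eqref{eq:kappa},
\[
\kappa'=\E\big[(z^*|G|z)^m\one_{\|G\|\leq b}\big]\geq(\kappa-C_0/b)^m\geq2^{-m}.
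\]
Moreover,
\[
\kappa'\zeta_m=\E\big[f(G,\dots,G)\one_{\|G\|\leq b}\mid O\big].
\]

The event $\Omega=\{\max_i\|H_i\|\leq b\}$ has probability at least $1/2$. For a
nonempty $J\subset\{1,\dots,m\}$, the operator $\E[\one_\Omega\bigotimes_{i\in J}H_i]$
is unchanged by right multiplication by $U^{\otimes|J|}$, for any orthogonal $U$.
Averaging over $U$ shows that it vanishes on $\mathcal T_{|J|}$. Since $\T_m$ is
symmetric and traceless in the modes of $J$, expanding $G_i=m^{-1/2}G+H_i$ gives
\[
\E[f(G_1,\dots,G_m)\one_\Omega\mid G]=\PP(\Omega)\,m^{-m/2}f(G,\dots,G).
\]
On $\Omega\cap\{\|G\|\leq b\}$, every $\|G_i\|$ is at most $2b$. Jensen's
inequality in the last two displays gives
\[
\|\zeta_m\|_p\leq C\big\|f(G_1,\dots,G_m)\one_{\max_i\|G_i\|\leq2b}\big\|_p,
\]
and Lemma~\ref{lem:compare}(b) gives \eqref{eq:decouple}.
\end{proof}

\section{Conclusion}

Up to constants that depend only on the order, the norm $\sqrt\tau$ decides
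whether a rotated tensor can be detected, whatever its rank and dimensions. The
function $F$ describes the divergences and the Bayes estimator on both sides of the
boundary. The transition is abrupt exactly when $\sigma=o(\tau)$, and a test that
ignores the spike reaches the boundary for all shapes exactly when $d\leq3$. Our
arguments do not give the exact constant at which an abrupt transition occurs, nor
the exact cost of not knowing the spike when $d\geq4$.

\end{document}
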